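\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Sharp parameter conditions for penalty term-based dynamical systems associated to constrained variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c t and Csetnek attached to a constrained variational inequality a forward-backward dynamical system with step size $\lambda$ and penalty parameter $\beta$. They proved weak ergodic convergence, and strong convergence under strong monotonicity, when $\lambda\in L^2\setminus L^1$ and $\limsup\lambda\beta<2\mu$, where $\mu$ is the cocoercivity constant of the penalty operator. We show that the exact threshold for $\lambda\beta$ is $4\mu$. When the operator in the resolvent is a subdifferential, or the penalty operator is a gradient, neither a bound on $\lambda\beta$ nor $\lambda\in L^2$ is needed. What matters then is the growth of $\beta$, and the exact thresholds are $\mu$ for $\lambda\dot\beta$ and $1$ for $\dot\beta/\beta$, respectively. We construct unbounded trajectories at and above each of the three thresholds. As a by-product, we answer a question of Abbas and Attouch on the forward-backward flow with arbitrary constant step size.\vspace{1ex}

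\noindent\textbf{Key Words.} dynamical systems, monotone inclusions, penalty schemes, Lyapunov analysis, regularized gap function, sharp step sizes\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34G25, 47J25, 47H05, 90C25

\section{Introduction and preliminaries}

Penalty methods for the constrained variational inequality
\begin{equation}\label{vi}
0\in Ax+Dx+N_C(x),
\end{equation}
where $A$ is maximally monotone, $D$ is cocoercive and $C$ is the set of zeros of a $\mu$-cocoercive operator $B$, replace the normal cone by a growing multiple of $B$. Their analysis by summability conditions was initiated by Attouch and Czarnecki \cite{AC} and continued, among others, in \cite{ACP,BC14,ACC,BCCH1,BCCH2}.

Bo\c t and Csetnek \cite{BC} approached \eqref{vi} through the dynamical system
\begin{equation}\label{ds}
\dot x(t)+x(t)=J_{\lambda(t)A}\Big(x(t)-\lambda(t)Dx(t)-\lambda(t)\beta(t)Bx(t)\Big),\qquad x(0)=x_0 .
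\end{equation}
Their convergence theorem requires a square integrable step size $\lambda$ and the bound $\limsup_{t\to+\infty}\lambda(t)\beta(t)<2\mu$, both familiar from the discrete algorithm. The system has since been extended by second order terms \cite{BCL} and by Tikhonov regularization \cite{PQS}. To the best of our knowledge, all convergence results for these forward-backward penalty systems keep $\lambda\beta$ below a multiple of $\mu$, and it was not known whether this is necessary.

In the first part of this paper we prove weak ergodic and strong convergence for \eqref{ds} in three regimes (Theorem \ref{main}). Their decisive conditions are
\begin{center}
\begin{tabular}{ll}
$\limsup\lambda\beta<4\mu$ & for arbitrary $A$ and $B$,\\
$\limsup\lambda\dot\beta<\mu$ & if $A$ is a subdifferential,\\
$\limsup\dot\beta/\beta<1$ & if $B$ is a gradient.
\end{tabular}
\end{center}
The first regime contains the theorem of \cite{BC}. In the second $\lambda\beta$ may grow linearly, and in the third it may grow exponentially, with a constant step size. In the second part we show that in each regime the constant cannot be increased and the strict inequality cannot be relaxed (Theorem \ref{sharp} and Proposition \ref{critical}).

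We use the notation of \cite{book}, where the following facts can be found. Let $\HH$ be a real Hilbert space. For a nonempty closed convex set $K$, we write $N_K$, $\sigma_K$ and $P_K$ for its normal cone, support function and projection. One has $\sigma_K(p)=\ip zp$ for $p\in N_K(z)$. The resolvent $J_M=(\id+M)^{-1}$ of a maximally monotone operator $M$ is nonexpansive, and $J_{N_K}=P_K$. The graph of $M$ is sequentially closed in the weak$\times$strong topology, and
\begin{equation}\label{minty}
\bar x\in\zer M\iff\ip{u-\bar x}{u^*}\ge0\quad\text{whenever }u^*\in Mu .
\end{equation}
An operator $B:\HH\to\HH$ is \emph{$\mu$-cocoercive} if $\ip{Bu-Bu'}{u-u'}\ge\mu\|Bu-Bu'\|^2$ for all $u,u'$. In this case $B$ is $(1/\mu)$-Lipschitz continuous, and $B$ and $M+B$ are maximally monotone. The \emph{Fitzpatrick function} of $B$ is
$$\varphi_B(z,p)=\ip zp+\sup_{u\in\HH}\ip{p-Bu}{u-z}\ \ge\ \ip zp .$$
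We call $M$ \emph{$\omega$-strongly monotone} if $M-\omega\id$ is monotone. For a proper, convex and lower semicontinuous $f$, the subdifferential $\partial f$ has this property if and only if $f(u')\ge f(u)+\ip{u^*}{u'-u}+\frac\omega2\|u'-u\|^2$ for all $u,u'$ and $u^*\in\partial f(u)$ (see \cite[Proposition 6]{Rock}).

\begin{problem}\label{pb}
Given a maximally monotone $A:\HH\rightrightarrows\HH$, an $\eta$-cocoercive $D:\HH\to\HH$ and a $\mu$-cocoercive $B:\HH\to\HH$, with $\eta,\mu>0$ and $C:=\zer B\ne\emptyset$, find a point of
$$S:=\zer(A+D+N_C).$$
\end{problem}

\section{The dynamical system and its parameters}

Throughout the paper we assume
\begin{itemize}
\item[(H1)] $\lambda,\beta:[0,+\infty)\to(0,+\infty)$ are continuous.
\end{itemize}
Then \eqref{ds} has a unique locally absolutely continuous solution \cite[Section 2]{BC}. It is of class $C^1$, since the right-hand side is continuous in $(t,x)$. Its ergodic trajectory is
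$$\tilde x(t)=\frac1{\tau(t)}\int_0^t\lambda(s)x(s)\,ds,\qquad\tau(t)=\int_0^t\lambda(s)\,ds .$$

We consider the following three conditions. Upper limits are taken as $t\to+\infty$, and in the essential sense when derivatives occur.
\begin{itemize}
\item[(Ca)] $\limsup\lambda\beta<4\mu$.
\item[(Cb)] $A=\partial f$ with $f$ proper, convex and lower semicontinuous. The functions $\lambda,\beta$ are locally absolutely continuous, $\lambda$ is nonincreasing, $\beta$ is nondecreasing, and
$$\limsup\lambda\dot\beta<\mu,\qquad\limsup\dot\beta/\beta<1 .$$
\item[(Cc)] $B=\nabla\Psi$ with $\Psi$ convex and differentiable, $\min\Psi=0$. The functions $\lambda,\beta$ are locally absolutely continuous, $\lambda$ is nonincreasing with $\lim\lambda<4\eta$, and
$$\limsup\dot\beta/\beta<1 .$$
\end{itemize}
In (Cb) the second inequality follows from the first as soon as $\liminf\lambda\beta\ge\mu$.

\begin{remark}
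(i) The closest earlier results concern the case $B=0$, $A=\partial f$ and constant $\lambda$. Abbas and Attouch \cite{AA} proved weak convergence for $\lambda<4\eta$, and the sufficiency of (Ca) adapts this bound to the penalized system. For gradient systems it is known that adding the potential to the squared distance removes the restriction on a constant step size \cite{Antipin,Bolte,AA}. Lemma \ref{lc} uses this idea. Conditions of the form $\dot\beta\le k\beta$ appear, for another system, in \cite{AC}.

(ii) Whether the restriction on $\lambda$ can be removed for a general cocoercive operator was left open in \cite[Remark 4.3 of the arXiv version]{AA}. Our treatment of (Cb) starts from Fukushima's regularized gap function \cite{Fu}. Its sum with a squared distance is a known Lyapunov function for autonomous projected systems in $\R^n$ (see \cite{LS,XW} for such systems). Here it has to be adapted to two time-dependent parameters, to a general $f$, and to trajectories that need not meet $\dom f$.
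\end{remark}

\section{Convergence of the generated trajectories}\label{sec3}

We fix $z\in C\cap\dom A$, $v\in Az$ and $\omega\ge0$ such that $A$ is $\omega$-strongly monotone ($\omega=0$ is always possible). Omitting the argument $t$, we write
$$\gamma=\lambda\beta,\qquad y=x+\dot x,\qquad b=Bx,\qquad g=Dx+v,\qquad w=Dz+v,$$
$$F=\gamma b+\lambda g,\qquad n=-\dot x-F .$$
Equation \eqref{ds} says that $n\in\lambda(Ay-v)$. The assumptions on the operators give
\begin{equation}\label{basic}
\begin{gathered}
\ip n{y-z}\ge\omega\lambda\|y-z\|^2,\qquad\ip b{x-z}\ge\mu\|b\|^2,\\
\ip g{x-z}\ge\ip w{x-z},\qquad\|g\|\le\|w\|+\|x-z\|/\eta .
\end{gathered}
\end{equation}
Since $\dot x=-n-F$ and $x-z=y-z-\dot x$, we have
\begin{equation}\label{id}
\frac d{dt}\frac12\|x-z\|^2+\ip n{y-z}+\ip F{x-z}=\ip n{\dot x}=-\|\dot x\|^2-\ip F{\dot x}.
\end{equation}

We call a pair $(V,W)$ of nonnegative functions \emph{admissible} if $V$ is locally absolutely continuous and there are $t_0\ge0$, $a>0$ and $0\le\alpha\in L^1([t_0,+\infty))$ such that for almost every $t\ge t_0$
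\begin{equation}\label{E}
\dot V+a\Big(\gamma\ip b{x-z}+\omega\lambda\|y-z\|^2+W\Big)+\lambda\ip w{x-z}\le\alpha\,\big(1+\|x-z\|^2\big).
\end{equation}
The next lemmas provide such a pair in each regime.

\begin{lemma}\label{la}
If {\rm(Ca)} holds and $\lambda/\beta\in L^1$, then $V=\frac12\|x-z\|^2$ and $W=\|\dot x\|^2$ form an admissible pair.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ with $\gamma\le4\mu\theta^2$ for large $t$. For these $t$,
\begin{align*}
\gamma\|b\|\|\dot x\|&\le\theta\|\dot x\|^2+\frac{\gamma^2}{4\theta}\|b\|^2\le\theta\|\dot x\|^2+\theta\gamma\ip b{x-z},\\
\lambda\|g\|\|\dot x\|&\le\frac{1-\theta}2\|\dot x\|^2+\frac{\lambda^2}{2(1-\theta)}\|g\|^2 .
\end{align*}
Moreover, $\lambda^2=\gamma\lambda/\beta$ is integrable. Now \eqref{id} and \eqref{basic} give \eqref{E} with $a=(1-\theta)/2$.
\end{proof}

\begin{lemma}\label{lc}
If {\rm(Cc)} holds, then $V=\frac12\|x-z+\lambda w\|^2+\gamma\Psi(x)$ and $W=\|\dot x\|^2$ form an admissible pair.
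\end{lemma}

\begin{proof}
Put $\delta=Dx-Dz$, so that $g=w+\delta$. When we differentiate $V$ and use \eqref{id}, the terms $\gamma\ip b{\dot x}$ and $\lambda\ip w{\dot x}$ cancel. What remains is
\begin{multline*}
\dot V+\|\dot x\|^2+\ip n{y-z}+\gamma\ip b{x-z}+\lambda\ip w{x-z}\\
=\dot\gamma\Psi(x)-\lambda\ip\delta{x-z}-\lambda\ip\delta{\dot x}+\dot\lambda\ip w{x-z+\lambda w}.
\end{multline*}
Choose $\theta\in(0,1)$ with $\dot\beta\le\theta\beta$ and $\lambda\le4\eta\theta$ for almost every large $t$. Since $\dot\lambda\le0$ and $0\le\Psi(x)\le\ip b{x-z}$, we get $\dot\gamma\Psi(x)\le\theta\gamma\ip b{x-z}$. Furthermore,
$$\lambda\|\delta\|\|\dot x\|\le\theta\|\dot x\|^2+\lambda\eta\|\delta\|^2\le\theta\|\dot x\|^2+\lambda\ip\delta{x-z}.$$
As $\lambda$ is bounded and $\dot\lambda\in L^1$, \eqref{E} follows with $a=1-\theta$ and $\alpha$ a multiple of $|\dot\lambda|$.
\end{proof}

Now let $A=\partial f$ and put $f_0(u)=f(u)-f(z)-\ip v{u-z}\ge0$. Then $n\in\lambda\partial f_0(y)$, hence
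\begin{equation}\label{sub}
\lambda f_0(y)+\frac\omega2\lambda\|y-z\|^2\le\ip n{y-z}.
\end{equation}
In particular, the measurable function $f_0(y)$ is locally bounded. Since $f_0(x)$ may be infinite, we use in its place
$$M(t)=\int_0^te^{s-t}f_0(y(s))\,ds,\qquad\text{so that}\quad\dot M=f_0(y)-M .$$
We define the gap $G$, its positive part and an error term by
$$G=-\ip F{\dot x}-\tfrac12\|\dot x\|^2+\lambda\big(M-f_0(y)\big),\qquad G^+=\max\{G,0\},\qquad r=e^{-t}\|x_0-z\|\,\|n\| .$$

\begin{lemma}\label{gap}
Let $A=\partial f$, and let $\lambda,\beta$ be locally absolutely continuous with $\dot\lambda\le0\le\dot\beta$. Then:
\begin{itemize}
\item[(i)] $\frac12\|\dot x\|^2\le G+r$, \ $\|\dot x\|^2\le\|F\|\|\dot x\|+\lambda M+r$ \ and \ $\|n\|\le\|x-z\|+\|F\|$;
\item[(ii)] $G$ is locally absolutely continuous and, almost everywhere,
$$\frac d{dt}\Big(\frac12\|x-z\|^2+G^+\Big)+\ip F{x-z}+\lambda M+\frac\omega2\lambda\|y-z\|^2\le\lambda\dot\beta\|b\|\|\dot x\|;$$
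\item[(iii)] if $r$, $\lambda\dot\beta\|b\|\|\dot x\|$ and $\|\dot x\|^2/(1+t)$ are integrable, then $G^+(t)\to0$ as $t\to+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\dot x+x=y$, the point $\hat x(t):=x(t)-e^{-t}(x_0-z)$ equals $e^{-t}z+\int_0^te^{s-t}y(s)\,ds$. Jensen's inequality gives $f_0(\hat x)\le M$, and therefore $\ip n{\hat x-y}\le\lambda(M-f_0(y))$. Consequently,
\begin{equation}\label{Delta}
\Delta:=\ip n{\dot x}+\lambda\big(M-f_0(y)\big)\ge-r .
\end{equation}
From $-\ip F{\dot x}=\|\dot x\|^2+\ip n{\dot x}$ we obtain $G=\frac12\|\dot x\|^2+\Delta$, and the first two inequalities follow. The third follows from $n+(y-z)=x-z-F$ and $\ip n{y-z}\ge0$.

(ii) Let $\phi(t,u)=\ip{F(t)}{x(t)-u}-\frac12\|x(t)-u\|^2-\lambda(t)f_0(u)$. The inclusion $n\in\lambda\partial f_0(y)$ says that $y(t)$ maximizes $\phi(t,\cdot)$. The maximal value is $\Gamma:=G-\lambda M$. Thus
$$\phi(s,y(t))-\phi(t,y(t))\le\Gamma(s)-\Gamma(t)\le\phi(s,y(s))-\phi(t,y(s)).$$
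Here $F,x,\lambda$ are locally absolutely continuous and $y,f_0(y)$ are locally bounded. Hence $\Gamma$ and $G$ are locally absolutely continuous. As $s\mapsto\Gamma(s)-\phi(s,y(t))$ is minimal at $s=t$, we have $\dot\Gamma(t)=\partial_t\phi(t,y(t))$ almost everywhere. This gives
\begin{align*}
\dot G&=-\ip{\dot F}{\dot x}+\ip F{\dot x}+\|\dot x\|^2+(\dot\lambda-\lambda)\big(M-f_0(y)\big)\\
&=-\ip{\dot F}{\dot x}+\dot\lambda\big(M-f_0(y)\big)-\Delta .
\end{align*}
Next, $\dot F=(\dot\lambda/\lambda)F+\lambda\dot\beta b+\gamma\dot b+\lambda\dot g$. The monotonicity of $B$ and $D$ yields $\ip{\dot b}{\dot x}\ge0$ and $\ip{\dot g}{\dot x}\ge0$. Hence
$$\dot G+\Delta\le\lambda\dot\beta\|b\|\|\dot x\|+\frac{\dot\lambda}\lambda\Big(G+\frac12\|\dot x\|^2\Big).$$
On $\{G>0\}$ the last term is nonpositive. Almost everywhere on $\{G\le0\}$, the derivative of $G^+$ vanishes and $\Delta\le G\le0$. In both cases
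\begin{equation}\label{Gplus}
\frac d{dt}G^++\Delta\le\lambda\dot\beta\|b\|\|\dot x\| .
\end{equation}
On the other hand, the first equality in \eqref{id} and \eqref{sub} give
$$\frac d{dt}\frac12\|x-z\|^2+\ip F{x-z}+\lambda M+\frac\omega2\lambda\|y-z\|^2\le\Delta .$$
Adding this to \eqref{Gplus} proves (ii).

(iii) By \eqref{Delta} and \eqref{Gplus}, $G^+$ has a limit and $0\le\Delta+r\in L^1$. Since $G^+\le\frac12\|\dot x\|^2+\Delta+r$, the function $G^+/(1+t)$ is integrable. So the limit is zero.
\end{proof}

\begin{lemma}\label{lb}
If {\rm(Cb)} holds and $\lambda/\beta\in L^1$, then $V=\frac12\|x-z\|^2+G^+$ and $W=\lambda M$ form an admissible pair. Moreover, there are $c>0$ and $\theta\in(0,1)$ such that for almost every large $t$
\begin{gather}
\gamma\le c(1+t),\qquad r\le c(1+t)e^{-t}\big(1+\|x-z\|\big),\label{rb}\\
\lambda\dot\beta\|b\|\|\dot x\|\le\theta\mu\gamma\|b\|^2+\theta\lambda M+r+c\,\frac\lambda\beta\|g\|^2 .\label{cross}
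\end{gather}
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ and $\kappa\in(0,\theta\mu)$ with $\dot\beta\le\theta\beta$ and $\lambda\dot\beta\le\kappa$ for almost every large $t$. Then $\dot\gamma\le\kappa$ and $\lambda$ is bounded. So \eqref{rb} follows from Lemma \ref{gap}(i) and the Lipschitz continuity of $B$ and $D$.

Let $\Phi=\gamma\|b\|+\lambda\|g\|\ge\|F\|$. We claim that
$$\gamma\|b\|\big(\|\dot x\|-\Phi\big)\le\lambda M+r .$$
This is clear if $\|\dot x\|\le\Phi$. Otherwise $\gamma\|b\|\le\|\dot x\|$, and the claim follows from the second inequality of Lemma \ref{gap}(i). Multiplying by $\dot\beta/\beta\in[0,\theta]$ gives
$$\lambda\dot\beta\|b\|\|\dot x\|\le\kappa\gamma\|b\|^2+\kappa\lambda\|b\|\|g\|+\theta\lambda M+r .$$
Since $\kappa\lambda\|b\|\|g\|\le(\theta\mu-\kappa)\gamma\|b\|^2+\frac{\kappa^2}{4(\theta\mu-\kappa)}\frac\lambda\beta\|g\|^2$, we obtain \eqref{cross}. Finally, we insert \eqref{cross} in Lemma \ref{gap}(ii) and use \eqref{basic} and \eqref{rb}. This gives \eqref{E} with $a=\min\{1-\theta,1/2\}$.
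\end{proof}

We recall the continuous Opial Lemma and its ergodic version (see \cite{AA,AC,BC}).

\begin{lemma}\label{opial}
Let $Z\subseteq\HH$ be nonempty and suppose that $\lim_{t\to+\infty}\|x(t)-z\|$ exists for every $z\in Z$. If all weak sequential cluster points of $x$ lie in $Z$, then $x(t)$ converges weakly to a point of $Z$. If $\lambda\notin L^1$ and all weak sequential cluster points of $\tilde x$ lie in $Z$, then $\tilde x(t)$ converges weakly to a point of $Z$.
\end{lemma}

The remaining hypotheses of the convergence theorem are the following.
\begin{itemize}
\item[(H2)] $A+N_C$ is maximally monotone and $S\ne\emptyset$.
\item[(H3$'$)] $\lambda\notin L^1$ and $\lambda/\beta\in L^1$.
\item[$(H'_{fitz})$] For every $z\in S$ there is $p\in N_C(z)$ with $-p\in Az+Dz$ such that
$$\int_0^{+\infty}\lambda\beta\Big[\varphi_B\Big(z,\frac{\theta p}\beta\Big)-\sigma_C\Big(\frac{\theta p}\beta\Big)\Big]dt<+\infty\qquad\forall\theta>0 .$$
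\end{itemize}
Testing only normals at solutions is an idea taken from \cite{BCCH1,BCCH2}. Note that the integrand vanishes for $p=0$.

\begin{remark}\label{compare}
(a) The main theorem of \cite{BC} assumes (H1), (H2), $\limsup\lambda\beta<2\mu$ and
\begin{itemize}
\item[(H3)] $\lambda\in L^2\setminus L^1$;
\item[$(H_{fitz})$] $\int_0^{+\infty}\lambda\beta\big[\sup_{u\in C}\varphi_B(u,p/\beta)-\sigma_C(p/\beta)\big]dt<+\infty$ for every $p\in\ran N_C$.
\end{itemize}
It is contained in case (Ca) of Theorem \ref{main}. Indeed, $(H_{fitz})$ implies $(H'_{fitz})$. If $B\ne0$, then $C\ne\HH$, so there are $u\in C$ and $0\ne p\in N_C(u)$. For them
$$\varphi_B(u,p/\beta)-\sigma_C(p/\beta)\ge\sup_{\xi\in\HH}\Big\{\ip{p/\beta}\xi-\frac{\|\xi\|^2}\mu\Big\}=\frac{\mu\|p\|^2}{4\beta^2},$$
so $(H_{fitz})$ forces $\lambda/\beta\in L^1$. If $B=0$, then $\beta$ does not enter \eqref{ds} and can be replaced by $\mu/\lambda$.

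(b) Suppose that $\ip{Bu}{u-z}\ge c\dist(u,C)^2$ for some $c>0$ and all $u\in\HH$, $z\in C$. Then (H3$'$) implies $(H'_{fitz})$, because $\ip p{u-z}\le\|p\|\dist(u,C)$ for $p\in N_C(z)$. For $\lambda(t)=1/(1+t)$ and $\beta(t)=L(1+t)$, the result of \cite{BC} requires $L<2\mu$, while (Cb) and (Cc) allow every $L>0$. With the same $\lambda$, (Cb) allows $\beta(t)=L(1+t)^2$ for $L<\mu/2$. Condition (Cc) allows a constant $\lambda<4\eta$ and $\beta(t)=e^{kt}$ with $0<k<1$.
\end{remark}

\begin{theorem}\label{main}
In the setting of Problem \ref{pb}, let $x$ be the solution of \eqref{ds}. Assume {\rm(H1)}, {\rm(H2)}, {\rm(H3$'$)}, $(H'_{fitz})$ and one of {\rm(Ca)}, {\rm(Cb)}, {\rm(Cc)}. Then, as $t\to+\infty$:
\begin{itemize}
\item[(i)] for every $z\in S$, $\|x(t)-z\|$ converges, and $\lambda\beta\ip{Bx}{x-z}$ and $\lambda\beta\|Bx\|^2$ are integrable. Under {\rm(Ca)} or {\rm(Cc)}, $\|\dot x\|^2$ is integrable. Under {\rm(Cb)}, $\|\dot x\|^2/(1+\lambda\beta)$ is integrable and $\dot x(t)\to0$;
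\item[(ii)] $\tilde x(t)$ converges weakly to a point of $S$;
\item[(iii)] if $A$ is $\omega$-strongly monotone with $\omega>0$, then $x(t)$ converges strongly to the only point of $S$.
\end{itemize}
Under {\rm(Ca)} or {\rm(Cb)} it suffices that $D$ be monotone and Lipschitz continuous.
\end{theorem}

\begin{proof}
(i) Let $z\in S$, take $p$ from $(H'_{fitz})$ and put $v=-p-Dz$, so that $w=-p$. Let $(V,W)$ be the admissible pair given by Lemma \ref{la}, \ref{lc} or \ref{lb}. The nonnegative function
$$\ell=\frac{a\gamma}2\Big[\varphi_B\Big(z,\frac{2p}{a\beta}\Big)-\sigma_C\Big(\frac{2p}{a\beta}\Big)\Big]$$
is integrable. By the definition of $\varphi_B$,
$$Q:=\ell+\lambda\ip w{x-z}+\frac{a\gamma}2\ip b{x-z}\ge0 .$$
From \eqref{E} we obtain, for almost every $t\ge t_0$,
$$\dot V+Q+\frac a2\Big(\gamma\ip b{x-z}+\omega\lambda\|y-z\|^2+W\Big)\le\ell+\alpha\big(1+\|x-z\|^2\big).$$
In all three cases $\|x-z\|^2$ is bounded by a multiple of $1+V$. By Gronwall's Lemma, $V$ and $x$ are bounded, so the right-hand side is integrable. Hence $V$ has a finite limit and
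\begin{equation}\label{ints}
\gamma\ip b{x-z},\quad\gamma\|b\|^2,\quad\omega\lambda\|y-z\|^2,\quad W,\quad Q,\quad\lambda\ip w{x-z}\quad\text{belong to }L^1 .
\end{equation}
Under (Ca) this proves (i).

Under (Cc), $x$ is bounded and, since $\dot x\in L^2$, uniformly continuous. The continuous functions $V$ and $\lambda$ have finite limits, so they are uniformly continuous too. Thus
$$V-\tfrac12\|x-z\|^2-\tfrac12\lambda^2\|w\|^2=\lambda\ip w{x-z}+\gamma\Psi(x)$$
is uniformly continuous. It is integrable by \eqref{ints} and $0\le\Psi(x)\le\ip b{x-z}$. Therefore it tends to zero, and $\|x-z\|$ converges.

Under (Cb), \eqref{rb}, \eqref{cross} and \eqref{ints} show that $r\to0$ and that $r$ and $\lambda\dot\beta\|b\|\|\dot x\|$ are integrable. By Lemma \ref{gap}(i),
$$\|\dot x\|^2\le\|F\|^2+2\lambda M+2r\le2\gamma\Big(\gamma\|b\|^2+\frac\lambda\beta\|g\|^2\Big)+2\lambda M+2r .$$
So $\|\dot x\|^2/(1+\gamma)$ is integrable, and by \eqref{rb} so is $\|\dot x\|^2/(1+t)$. Lemma \ref{gap}(iii) gives $G^+\to0$. Hence $\|x-z\|$ converges, and $\dot x\to0$ by Lemma \ref{gap}(i).

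(ii) Let $\tilde x(t_k)\rightharpoonup\bar x$ with $t_k\to+\infty$. By the Cauchy--Schwarz inequality, $\lambda\|b\|=\sqrt{\lambda/\beta}\,\sqrt\gamma\|b\|$ is integrable. For every $u\in\HH$ we have $\ip{Bu}{u-x}\ge-\|b\|\|u-x\|$. Averaging with weight $\lambda$ over $[0,t_k]$ and letting $k\to+\infty$ gives $\ip{Bu}{u-\bar x}\ge0$. By \eqref{minty}, $\bar x\in C$.

Now take arbitrary $z\in C\cap\dom A$, $v\in Az$ and $p\in N_C(z)$, and integrate \eqref{E} for the admissible pair belonging to $(z,v)$. Since $V\ge0$ and $x$ is bounded, $\tau(t)\ip{v+Dz}{\tilde x(t)-z}$ is bounded from above. Hence $\ip{v+Dz}{z-\bar x}\ge0$. As $\bar x\in C$, we also have $\ip p{z-\bar x}\ge0$. The operator $A+D+N_C$ is maximally monotone by (H2), so \eqref{minty} yields $\bar x\in S$. We conclude by (i) and Lemma \ref{opial}.

(iii) Let $S=\{z\}$. By \eqref{ints}, $\lambda\|y-z\|^2\in L^1$. Under (Cb), $\|y-z\|$ and $\|x-z\|$ have the same limit, which must be zero since $\lambda\notin L^1$. Under (Ca) or (Cc),
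$$\min\{\lambda,1\}\|x-z\|^2\le2\lambda\|y-z\|^2+2\|\dot x\|^2\in L^1 .$$
It remains to note that $\min\{\lambda,1\}\notin L^1$. Under (Cc) this holds because $\lambda$ is bounded. Under (Ca) it holds because $\lambda\le\min\{\lambda,1\}+\lambda^2$ and $\lambda^2=\gamma\lambda/\beta\in L^1$.

For the last assertion, observe that outside Lemma \ref{lc} we used only the monotonicity and the Lipschitz continuity of $D$.
\end{proof}

Lemma \ref{gap} also answers the question of Abbas and Attouch in the affirmative.

\begin{corollary}
Let $f$ be proper, convex and lower semicontinuous, let $D$ be cocoercive and let $\zer(\partial f+D)\ne\emptyset$. For every constant $\lambda>0$, each solution of $\dot x+x=J_{\lambda\partial f}(x-\lambda Dx)$ converges weakly to a zero of $\partial f+D$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{gap} with $B=0$, $\beta=1$, $z\in\zer(\partial f+D)$ and $v=-Dz$. Here $\ip F{x-z}\ge(\eta/\lambda)\|F\|^2$. By part (ii), $\frac12\|x-z\|^2+G^+$ is nonincreasing, and $\|F\|^2$ and $M$ are integrable. By part (i), $r=O(e^{-t})$ and $\dot x\in L^2$. Part (iii) gives $G^+\to0$, so $\|x-z\|$ converges and $\dot x\to0$. Therefore
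$$(\partial f+D)(y)\ni-\dot x/\lambda+Dy-Dx\to0,\qquad y-x\to0 .$$
Thus every weak sequential cluster point of $x$ is a zero of $\partial f+D$, and Lemma \ref{opial} applies.
\end{proof}

\section{Sharpness of the parameter conditions}

The abbreviations of Section \ref{sec3} are no longer in force. To simplify the formulae we start the system at a time $T\ge0$, which is only a shift of the time variable.

For (Cb) and (Cc) we first prescribe a divergent curve and then construct operators that generate it. For $\alpha\in(0,1]$ let
$$\rho(h)=\Big(1+\alpha|h|+\frac{\alpha^2h^2}3\Big)e^{-\alpha|h|},\qquad m=\frac{\alpha^2}3 .$$
This even function is of class $C^4$, its Fourier transform is $\hat\rho(\xi)=\frac{16}3\alpha^5(\alpha^2+\xi^2)^{-3}$, and for $h\ge0$
\begin{equation}\label{rho}
\rho'(h)=-mh(1+\alpha h)e^{-\alpha h},\qquad\rho''(h)=-m(1+\alpha h-\alpha^2h^2)e^{-\alpha h}.
\end{equation}
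Let $\HH_\alpha$ be the real Sobolev space $H^3(\R)$ with the equivalent norm given by $\|u\|^2=\frac1{2\pi}\int|\hat u|^2/\hat\rho$. Put $X(t)=\rho(\cdot-t)$. By Fourier inversion, $\ip u{X(t)}=u(t)$ for all $u\in\HH_\alpha$. Since $\int\xi^4\hat\rho(\xi)\,d\xi<+\infty$, the curve $X$ is of class $C^2$, with $X,\dot X,\ddot X$ bounded. Moreover,
\begin{gather*}
\ip{X(t)}{X(s)}=\rho(s-t),\qquad\ip{\dot X(t)}{X(s)}=-\rho'(s-t),\\
\ip{\dot X(t)}{\dot X(s)}=-\rho''(s-t).
\end{gather*}
Finally, fix a nondecreasing $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,-\alpha]$ and $\chi=1$ on $[0,+\infty)$, and put
$$q(h)=e^{-h}\chi(h).$$

\begin{lemma}\label{cone}
Let $x,n:[T,+\infty)\to\HH$, with $x$ of class $C^1$, satisfy $\ip{n(t)}{x(s)}=-d(t)q(s-t)$ for all $s,t\ge T$, where $d(t)>0$. Let $B_0$ be $\mu_0$-cocoercive with $B_00=0$ and $\lambda\beta B_0x=-\dot x-n$. For $\delta>0$ put
$$K=\{u:\ip{n(t)}u\le0\ \ \forall t\ge T\},\qquad A=N_K,\qquad D=0,\qquad B=B_0+\delta(\id-P_K).$$
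Then $B$ is $(\mu_0^{-1}+\delta)^{-1}$-cocoercive, $0\in C\subseteq K$, the hypotheses {\rm(H2)} and $(H'_{fitz})$ hold, and $x$ solves \eqref{ds}.
\end{lemma}

\begin{proof}
The operator $\id-P_K$ is $1$-cocoercive, so the constant of $B$ follows from the Cauchy--Schwarz inequality. Clearly $B0=0$. If $Bu=0$, then $0=\ip{Bu}u\ge\delta\|u-P_Ku\|^2$, so $C\subseteq K$. Hence $A+N_C=N_C$ and $S=C$. This gives (H2), and $(H'_{fitz})$ holds with $p=0$.

Since $q\ge0$, the curve $x$ lies in $K$, so $Bx=B_0x$. For $y=x+\dot x$ we have
$$\ip{n(t)}{y(s)}=-d(t)e^{t-s}\chi'(s-t)\le0,$$
with equality for $s=t$. Thus $y(t)\in K$ and $n(t)\in N_K(y(t))$. Therefore $P_K(x-\lambda\beta Bx)=P_K(y+n)=y$.
\end{proof}

\begin{theorem}\label{sharp}
Let $\mu>0$. In each of the following cases there is an instance of Problem \ref{pb} with $D=0$ which satisfies {\rm(H1)}, {\rm(H2)}, {\rm(H3$'$)} and $(H'_{fitz})$, and which has a trajectory with $\|x(t)\|\to+\infty$ and $\|\tilde x(t)\|\to+\infty$.
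\begin{itemize}
\item[(a)] $L>4\mu$ is arbitrary, $\lambda(t)=1/t$ and $\beta(t)=Lt$. Here $\HH=\R^2$, $A$ is strongly monotone, $B$ is linear, and {\rm(H3)} and $(H_{fitz})$ hold as well.
\item[(b)] $L>\mu$ is arbitrary, $\lambda(t)=1/\ln t$ and $\beta(t)=Lt\ln t$, so that $\lambda\dot\beta\to L$ and $\dot\beta/\beta\to0$. Here $A=N_K$ for a closed convex cone $K$.
\item[(c)] $L>1$ is arbitrary, $\lambda(t)=1$ and $\beta(t)=\beta_0e^{Lt}$ for a suitable $\beta_0>0$. Here $B=\nabla\Psi$ with $\Psi$ convex, and again $A=N_K$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Identify $\R^2$ with $\mathbb C$. Fix $N\in(4\mu/L,1)$ and $s>0$ so small that $b=Ns^2-2is$ satisfies $\re(1/b)=N/(4+N^2s^2)\ge\mu/L$. Then $Bu=(b/L)u$ is $\mu$-cocoercive and $C=\{0\}$. For $a=is$, the number
$$\zeta=-\frac{a+b}{1+a}$$
has real part $(1-N)s^2/(1+s^2)>0$. So we can fix $a$ close to $is$ with $\re a>0$ and $c:=\re\zeta>0$.

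To compensate for the decay of $\lambda$ we use a logarithmic nonlinearity, whose near-monotonicity goes back to \cite{CH}. Fix $T>|a|/(c\re a)$ and put
$$Au=a\Big(T+\frac1c\ln\max\{|u|,1\}\Big)u .$$
This map is locally Lipschitz continuous. Off the unit circle it is differentiable, with $\ip{A'(u)\xi}\xi\ge(T\re a-|a|/c)|\xi|^2$. Hence $A$ is strongly and maximally monotone. We have $A+N_C=N_C$ and $S=\{0\}$. Since $\varphi_B(0,p)=L|p|^2/(4\re b)$ and $\lambda/\beta\in L^1$, all the stated hypotheses hold.

For $t\ge T$ let $x(t)=e^{\zeta(t-T)}/(1+\zeta)$. Then $y=x+\dot x=e^{\zeta(t-T)}$ and $Ay=aty$. Thus
$$y+\lambda Ay=(1+a)(1+\zeta)x=(1-b)x=x-\lambda\beta Bx,$$
so $x$ solves \eqref{ds}. Both $|x|$ and $|\tilde x|$ tend to $+\infty$, the latter because $\int_T^te^{\zeta\xi}\xi^{-1}d\xi\sim e^{\zeta t}/(\zeta t)$.

\medskip
(b) Fix $\mu/L<\nu<\theta<1$, and then $\alpha\in(0,1/2)$ so small that
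\begin{equation}\label{alpha}
(1-2\alpha^2)e^{-\alpha^2}-\theta\cosh\alpha-\alpha^2>0 .
\end{equation}
The numbers $c\in(0,1)$ and $T\ge2$ will be chosen later. All constants in the $O(\cdot)$ terms below are independent of $c$ and of $s,t\ge2$. In $\HH=\HH_\alpha\times\R$ define for $t\ge T$
$$x(t)=t^c\big(X(t),1\big),\qquad n(t)=-\theta m\,t^{c-1}(U_t,0),\qquad b(t)=-\frac{\dot x(t)+n(t)}t ,$$
where $U_t(\xi)=(t/\xi)^cq(\xi-t)$ for $\xi\ge t-1$ and $U_t(\xi)=0$ otherwise. Then
$$\ip{n(t)}{x(s)}=-\theta m\,t^{2c-1}q(s-t).$$
On $\{\xi\ge t-1\}$, the function $(t/\xi)^c$ and each of its partial derivatives are uniformly bounded. Hence $t\mapsto U_t$ is bounded and Lipschitz continuous in $\HH_\alpha$, uniformly in $c$. The same holds for $R(t)=(cX(t)-\theta mU_t,\,c)$, and we have
\begin{gather}
b(t)=-t^{c-1}\big((\dot X(t),0)+R(t)/t\big),\label{b1}\\
\ip{b(t)}{x(s)}=t^{c-1}s^c\rho'(s-t)-c\,t^{c-2}s^c\big(1+\rho(s-t)\big)+\theta m\,t^{2c-2}q(s-t).\label{b2}
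\end{gather}
We claim that, for small $c$ and large $T$, all $s,t\ge T$ satisfy
\begin{equation}\label{coco}
\ip{b(t)}{x(t)}\ge\nu\|b(t)\|^2,\qquad\ip{b(s)-b(t)}{x(s)-x(t)}\ge\nu\|b(s)-b(t)\|^2 .
\end{equation}
The first inequality follows from
$$t^{2-2c}\big(\ip{b(t)}{x(t)}-\nu\|b(t)\|^2\big)=(\theta-\nu)m-2c+O(1/t).$$

For the second, let $s=t+h$ with $h>0$, and put $h_*=\min\{h,1\}$ and $r=(t/s)^{1-c}$. Note that $0\le1-r\le\min\{1,h/t\}$ and
$$t^{c-2}s^c+s^{c-2}t^c-t^{2c-2}-s^{2c-2}=(s^c-t^c)(t^{c-2}-s^{c-2})\ge0 .$$
Together with \eqref{b2}, the last inequality gives
\begin{multline*}
t^{2-2c}\ip{b(s)-b(t)}{x(s)-x(t)}\\
\ge-rh\rho'(h)+\theta m\big[1-q(h)+r^2(1-q(-h))\big]-c(1+r^2)(1-\rho(h)).
\end{multline*}
Since $\|r\dot X(s)-\dot X(t)\|=O(h_*)$ and $\|rR(s)/s-R(t)/t\|=O(h_*/t)$, \eqref{b1} gives
$$t^{2-2c}\|b(s)-b(t)\|^2=(1+r^2)m+2r\rho''(h)+O(h_*^2/t).$$
Also $1-\rho(h)=O(h_*^2)$. Thus $t^{2-2c}$ times the difference of the two sides in the second inequality of \eqref{coco} is at least $E(h,r)-O\big((c+1/t)h_*^2\big)$, where
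$$E(h,r)=-rh\rho'(h)+\theta m\big[1-q(h)+r^2(1-q(-h))\big]-\nu\big[(1-r)^2m+2r(m+\rho''(h))\big].$$
It suffices to bound $E(h,r)/h_*^2$ from below by a positive constant, independent of $c$, for large $T$.

Consider first $r=1$. By \eqref{rho},
$$\frac{E(h,1)}m=h^2(1+\alpha h-2\nu\alpha^2)e^{-\alpha h}+\theta\big(2-e^{-h}-e^h\chi(-h)\big)-2\nu\big(1-(1+\alpha h)e^{-\alpha h}\big).$$
For $h\le\alpha$ we use $\chi\le1$, $2\cosh h-2\le h^2\cosh\alpha$ and $1-(1+\alpha h)e^{-\alpha h}\le\alpha^2h^2/2$. They show that $E(h,1)/(mh^2)$ is at least the number in \eqref{alpha}. For $h\ge\alpha$ the first term is nonnegative, $\chi(-h)=0$, and $2(1-(1+\alpha h)e^{-\alpha h})\le2-e^{-h}$. Hence $E(h,1)/m\ge\theta-\nu$. Altogether, $E(h,1)\ge\varepsilon_0h_*^2$ for all $h>0$ and some $\varepsilon_0>0$.

As $h\to+\infty$, $E(h,r)-(1+r^2)(\theta-\nu)m\to0$ uniformly in $r\in[0,1]$. So there is $h_0$ such that $E(h,r)\ge(\theta-\nu)m/2$ for all $h\ge h_0$ and $r\in[0,1]$. For $h\le h_0$ we have $1-r\le h/t$, while $h\rho'(h)$, $1-q(-h)$ and $m+\rho''(h)$ are $O(h)$. Therefore $E(h,r)=E(h,1)+O(h_*^2/t)$ in this range. This proves \eqref{coco}.

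By \eqref{coco}, the map $0\mapsto0$, $x(t)\mapsto x(t)-2\nu b(t)$ is well defined and nonexpansive. By the Kirszbraun--Valentine Theorem \cite{Val}, it extends to a nonexpansive map $\Lambda:\HH\to\HH$. The operator $B_0=(\id-\Lambda)/(2\nu L)$ is $\nu L$-cocoercive, with $B_00=0$ and $\lambda\beta B_0x=tb=-\dot x-n$. Since $\nu L>\mu$, Lemma \ref{cone} with $\delta=1/\mu-1/(\nu L)$ provides the required instance. The second component of $x(t)$ is $t^c$, so $\|x\|$ and $\|\tilde x\|$ tend to $+\infty$.

\medskip
(c) Take $\alpha=1$, $\HH=\HH_1$, $T=0$ and $c\in(0,1)$ with $k:=L-2c>1$. For $\varepsilon>0$ define
$$x(t)=e^{ct}X(t),\qquad n(t)=-\varepsilon^{-1}e^{ct}U_t,\qquad b(t)=-\varepsilon e^{-Lt}\big(\dot x(t)+n(t)\big),$$
where now $U_t(\xi)=e^{-c(\xi-t)}q(\xi-t)$. Then $\ip{n(t)}{x(s)}=-\varepsilon^{-1}e^{2ct}q(s-t)$ and
$$\ip{b(t)}{x(s)}=e^{-kt}P(s-t),\qquad P(h)=q(h)+\varepsilon e^{ch}\big(\rho'(h)-c\rho(h)\big).$$
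Put $\psi_0=-P'(0)/k$ and $\psi(t)=\psi_0e^{-kt}$. We have
$$\psi(s)-\psi(t)-\ip{b(t)}{x(s)-x(t)}=e^{-kt}\Theta(s-t),\qquad\Theta(h)=\psi_0(e^{-kh}-1)+P(0)-P(h).$$
Write $\Theta=\Theta_0+\varepsilon\Theta_1$ with $\Theta_0,\Theta_1$ independent of $\varepsilon$, and let $\varpi(h)=\min\{h^2,1\}\max\{1,e^{-kh}\}$. Since $\chi\le1$,
$$\Theta_0(h)\ge\frac{e^{-kh}-1}k+1-e^{-h}.$$
The right-hand side vanishes at $0$ and has second derivative $k-1>0$ there. Its derivative $e^{-h}-e^{-kh}$ has the sign of $h$. It tends to $1-1/k>0$ at $+\infty$ and is equivalent to $e^{-kh}/k$ at $-\infty$. So it dominates a positive multiple of $\varpi$. The function $\Theta_1$ is of class $C^2$, satisfies $\Theta_1(0)=\Theta_1'(0)=0$, and is $O(\max\{1,e^{-kh}\})$ because $c<1$. Hence $\Theta_1=O(\varpi)$. We fix $\varepsilon$ so small that $\Theta$ dominates a positive multiple of $\varpi$ and $0<\psi_0<P(0)$. The latter is possible since $\psi_0\to1/k$ and $P(0)\to1$ as $\varepsilon\to0$.

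Next, $e^{(L-c)t}b(t)=U_t-\varepsilon(cX(t)+\dot X(t))$ is bounded and Lipschitz continuous, and $2(L-c)\ge k$. Hence, for $s,t\ge0$,
$$\|b(t)\|^2=O(e^{-kt}),\qquad\|b(s)-b(t)\|^2=O\big(e^{-kt}\varpi(s-t)\big).$$
So there is $\nu>0$ such that for all $s,t\ge0$
\begin{equation}\label{interp}
\begin{gathered}
\psi(s)-\psi(t)-\ip{b(t)}{x(s)-x(t)}\ge\frac\nu2\|b(s)-b(t)\|^2,\\
\frac\nu2\|b(t)\|^2\le\psi(t)\le\ip{b(t)}{x(t)}-\frac\nu2\|b(t)\|^2 .
\end{gathered}
\end{equation}
These are the smooth convex interpolation conditions of \cite{THG,AM}. We recall the construction of an interpolant. The function
$$\phi(u)=\max\Big\{0,\ \sup_{t\ge0}\Big[\psi(t)+\frac\nu2\|b(t)\|^2+\ip{b(t)}{u-x(t)}\Big]\Big\}$$
is convex and Lipschitz continuous. By \eqref{interp}, $\phi(0)=0$, and at $u=x(s)-\nu b(s)$ the maximum is attained by the term with $t=s$. Thus $b(s)\in\partial\phi(x(s)-\nu b(s))$. The Moreau envelope $\Psi_0=\min_u\{\phi(u)+\|\cdot-u\|^2/(2\nu)\}$ has a $\nu$-cocoercive gradient, and it follows that $\nabla\Psi_0(x(s))=b(s)$ and $\nabla\Psi_0(0)=0$.

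Let $\delta=\nu/(\mu(1+\nu))$, $B_0=\delta\nabla\Psi_0$ and $\beta_0=1/(\delta\varepsilon)$. Then $\lambda\beta B_0x=-\dot x-n$. Lemma \ref{cone} provides the required instance, in which $B$ is the $\mu$-cocoercive gradient of $\Psi=\delta\big(\Psi_0+\frac12\dist(\cdot,K)^2\big)$. Finally, $\|x(t)\|=e^{ct}$, and for $t\ge1$
$$\|\tilde x(t)\|\ge\ip{\tilde x(t)}{X(t)}\ge\rho(1)e^{c(t-1)}/t ,$$
which tends to $+\infty$.
\end{proof}

\begin{proposition}\label{critical}
Theorem \ref{main} becomes false if equality is allowed in $\limsup\lambda\beta<4\mu$ in {\rm(Ca)}, in $\limsup\lambda\dot\beta<\mu$ in {\rm(Cb)}, or in $\limsup\dot\beta/\beta<1$ in {\rm(Cc)}. In each case there are unbounded trajectories.
\end{proposition}

\begin{proof}
Let $L_j$ decrease strictly to the critical value, and let $(\HH^j,A_j,B_j,x^j)$ be the corresponding examples of Theorem \ref{sharp}. We keep the function $\lambda$ of the respective case. For times $2\le t_1<t_2<\dots$ with $t_{j+1}>t_j+1$, we define a continuous function $\gamma=\lambda\beta$ on $[t_1,+\infty)$ as follows:
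\begin{itemize}
\item[(a)] $\gamma=L_j$ on $[t_j+1,t_{j+1}]$, $\gamma$ is affine on $[t_j,t_j+1]$, and $\gamma(t_1)=L_1$;
\item[(b)] $\dot\gamma=L_j$ on $(t_j,t_{j+1})$;
\item[(c)] $\dot\gamma=L_j\gamma$ on $(t_j,t_{j+1})$.
\end{itemize}
The relevant upper limit then equals the critical value, and all other conditions on $\lambda$ and $\beta$ hold. In cases (b) and (c) the $j$-th system depends on the parameters only through $\gamma$. Hence a time translate of $x^j$ solves it on $[t_j+1,t_{j+1}]$, provided that $\gamma(t_j)$ is large enough. In case (a), $x^j$ itself does so if $t_j$ is large enough.

We choose the times inductively, starting with $t_1$ large and, in (b) and (c), $\gamma(t_1)$ large. Suppose that $t_1,\dots,t_j$ are fixed. The right-hand side of \eqref{ds} is Lipschitz continuous in $x$, so the above solution extends backwards from $t_j+1$ to $t_1$. Call it $u^j$, and choose $\delta_j>0$ with $\delta_j\|u^j(t_1)\|\le2^{-j}$. Since $\|x^j\|\to+\infty$, we can choose $t_{j+1}$ so large that $\delta_j\|u^j(t_{j+1})\|\ge j$ and that the requirement for the next example is met.

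On the Hilbert direct sum of the spaces $\HH^j$, let $A$ and $B$ act componentwise as $\delta_jA_j(\cdot/\delta_j)$ and $\delta_jB_j(\cdot/\delta_j)$. Since $0\in A_j0$ and $B_j0=0$, $A$ is maximally monotone and $B$ is $\mu$-cocoercive. In case (a), $C=\{0\}$. In cases (b) and (c), $A=N_K$ with $C\subseteq K$, and in case (c) $B$ is the gradient of a convex function. So $A+N_C=N_C$, and (H2) and $(H'_{fitz})$ hold, the latter with $p=0$. By uniqueness, the trajectory starting from $(\delta_ju^j(t_1))_j$ has the components $\delta_ju^j$. Its norm at time $t_{j+1}$ is at least $j$.
\end{proof}

\begin{remark}
The planar example in Theorem \ref{sharp}(a) satisfies every hypothesis of \cite{BC} except the bound on $\lambda\beta$. The other examples are infinite-dimensional, and for them we verify $(H'_{fitz})$ only. We do not know whether the constants in (Cb) and (Cc) can be increased in finite dimension, or under the stronger condition $(H_{fitz})$.
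\end{remark}

\end{document}
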